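# The sharp threshold for global convergence of a penalty method with weakly convex distances, and the cost of exceeding it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hämmerling and Rieder solve underdetermined inverse problems by a penalty method built on a possibly learned distance functional. If this functional is weakly convex, and convex below a certain level, their method converges globally when a dimensionless ratio $\kappa$ is less than $1$. We determine how far this condition can be relaxed, in finite dimensions and for exact data. With short gradient steps as inner solver, the method converges globally for $\kappa<\kappa^*=2+\beta/L$, where $\beta$ and $L\le\infty$ bound the negative and positive curvature of the distance. For $\kappa>\kappa^*$, every randomized algorithm needs in the worst case of order $\sqrt m\,(\kappa/\kappa^*)^{m/2}$ forward evaluations, where $m$ is the number of measurements. Training a better distance costs at least as much, although our hard problems possess globally convex distances. If $L<\infty$ and nearby data have convex solution sets, Gaussian restarts attain the lower bound up to a factor $\log m$, however many unknowns there are. For every $\kappa>\kappa^*$ the problem remains NP-hard, under randomized reductions, when the program for the forward operator is disclosed.

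*2020 Mathematics Subject Classification.* 65J20, 90C26, 90C60.

*Key words and phrases.* underdetermined inverse problem, penalty method, learned distance, weak convexity, oracle complexity.

## 1. Introduction

Let $F\colon X\to Y$ map $X=\mathbb R^N$ to $Y=\mathbb R^m$. When there are more unknowns than measurements, the equation

$$F(x)=y \tag{1}$$

usually has many solutions. Hämmerling and Rieder [7] select the solution $x^+$ that minimizes a $\mu$-strongly convex regularization term $R$. They approximate it by nearly stationary points of

$$f_n(x):=R(x)+v_nd_y(x),\qquad v_n\to\infty. \tag{2}$$

The distance $d_y\ge0$ vanishes exactly on the solutions of (1). Examples are the least-squares functional and its learned counterpart [6],

$$J_y(x)=\tfrac12\|F(x)-y\|^2,\qquad d_y(x)=\tfrac12\|\Phi(F(x))-\Phi(y)\|^2,$$

where the network $\Phi$ is trained to enlarge the set $\mathcal U$ on which the distance is convex.

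Inside $\mathcal U$ the problem is convex, so the difficulty is to get there. Lemma 3.1 of [7] achieves this from any initial guess. It assumes that $d_y+\beta\|\cdot\|^2$ is convex, that $d_y\ge\gamma$ outside $\mathcal U$, and that $R(x^+)/\gamma<v_1<\mu/\beta$. Such a $v_1$ exists precisely when

$$\kappa:=\frac{\beta R(x^+)}{\mu\gamma}<1 .$$

It is natural to ask whether more penalty stages, another optimizer or retraining of the distance could remove this restriction. We show that the constant $1$ can be replaced by

$$\kappa^*:=2+\frac{\beta}{L},$$

where $2L\le\infty$ is an upper bound for the curvature of $d_y$. Beyond $\kappa^*$, every method has exponential worst-case cost.

Several lines of earlier work are related.

- Continuation from a convex to a non-convex functional underlies graduated non-convexity [3] and Ramlau's TIGRA method [14]. Basins of attraction for inverse problems are estimated in [18]. Exact rates of convergence to stationarity under two-sided curvature bounds are given in [16].
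- Lower bounds obtained by hiding a well are classical [12]. The closest one known to us is due to Ma, Chen, Jin, Flammarion and Jordan [11, Theorem 2]. It is exponential in the number of unknowns once the accuracy is sufficiently small relative to the curvature and the search radius. Hidden spherical caps also appear in [17]. These results concern other function classes, and they give neither the threshold $\kappa^*$ nor a complexity governed by $m$.
- Dobzinski and Vondrák [4] use list-decodable codes to turn query lower bounds for submodular maximization into computational hardness; see also [9]. We borrow this idea in Section 4.

Our results are arranged as follows.

- Section 2 finds the exact guaranteed radius of attraction around a solution and proves global convergence for $\kappa<\kappa^*$ (Theorem 2.5).
- Section 3 proves the lower bound of order $\sqrt m\,(\kappa/\kappa^*)^{m/2}$ for $\kappa>\kappa^*$, both for solving (1) and for training a distance (Theorem 3.4). For $L<\infty$ and convex nearby solution sets, it is matched up to a factor $\log m$, uniformly in $N$ (Theorem 3.6).
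- Section 4 shows that hardness begins at the same threshold when $F$ is given explicitly (Theorem 4.1).

The lower bounds are worst-case statements about the hypotheses of [7]. They make no claim about the seismic forward operator used in the experiments there.

## 2. Global convergence below the threshold

As in [7, Section 3], all spaces are finite-dimensional and Euclidean. We take $F$ to be defined on all of $X$ and use the convention $1/\infty=0$.

**Assumption 2.1.** *There are $\mu,\beta,\gamma\in(0,\infty)$ and $L\in(0,\infty]$ such that:*

(A1) *$R\colon X\to[0,\infty)$ is continuously differentiable, and for all $x,z\in X$,*
$$R(z)\ge R(x)+\langle\nabla R(x),z-x\rangle+\mu\|z-x\|^2 .$$

(A2) *$d_y\colon X\to[0,\infty)$ is continuously differentiable, and its zero set is $S:=F^{-1}(y)\neq\emptyset$.*

(A3) *For all $x\in X$ and $h\neq0$,*
$$-\beta\|h\|^2\le d_y(x+h)-d_y(x)-\langle\nabla d_y(x),h\rangle\le L\|h\|^2 .$$

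(A4) *$d_y$ is convex on a closed convex set $\mathcal U$, and $d_y\ge\gamma$ on $X\setminus\mathcal U$.*

**Remark 2.2.** For $L=\infty$ these conditions are contained in the hypotheses of [7, Lemma 3.1], and $\kappa^*=2$. If $2\beta$ is a Lipschitz constant of $\nabla d_y$, which is how $\beta$ is obtained in [7, Appendix A], then one may take $L=\beta$, and $\kappa^*=3$.

The set $S$ is closed and convex, so $R$ has a unique minimizer $x^+$ on it. We write

$$\mathcal V:=\{d_y<\gamma\}\subset\mathcal U,\qquad r:=\sqrt{\frac{R(x^+)}{\mu}},\qquad \varrho:=\sqrt{\gamma\Big(\frac2\beta+\frac1L\Big)} .$$

Then $\kappa/\kappa^*=r^2/\varrho^2$. By (A1), the unconstrained minimizer $\bar x$ of $R$ satisfies $\|\bar x-x^+\|\le r$.

The improvement over [7] has a simple source. Convexity forces $d_y$ to reach the level $\gamma$ with a definite slope, and weak convexity prevents this slope from disappearing quickly.

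**Lemma 2.3** (Radius of attraction)**.** *Let Assumption 2.1 hold, and let $a\in S$, $x\in X$ and $t=\|x-a\|$.*

(a) *If $x\in\overline{\mathcal V}$, then*
$$\langle\nabla d_y(x),x-a\rangle\ge d_y(x)+\frac{\|\nabla d_y(x)\|^2}{4L}.$$

(b) *If $x\notin\mathcal V$, then $\langle\nabla d_y(x),x-a\rangle\ge2\beta t(\varrho-t)$.*

(c) *Let $L<\infty$, and put $T(x):=x-\nabla d_y(x)/(4L)$ and $q:=1+\beta/(2L)$. If $x\notin\mathcal V$, then*
$$\varrho-\|T(x)-a\|\ge q\,(\varrho-t).$$

*Proof.* Since $a$ minimizes $d_y$, we have $\nabla d_y(a)=0$.

(a) By continuity we may assume $x\in\mathcal V$. For $L=\infty$ the claim is convexity on $\mathcal U$. Otherwise let $p=\nabla d_y(x)$. Applying (A3) at $x$ with $h=-p/(2L)$ and using $d_y\ge0$ gives $\|p\|^2/(4L)\le d_y(x)<\gamma$. Applying it at $a$ shows that $z=a+p/(2L)$ satisfies $d_y(z)\le\|p\|^2/(4L)$. Hence $z\in\mathcal U$, and convexity yields

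$$\frac{\|p\|^2}{4L}\ge d_y(z)\ge d_y(x)+\langle p,a-x\rangle+\frac{\|p\|^2}{2L}.$$

(b) Write $x=a+te$ with $\|e\|=1$. Let $w=a+t_0e$ be the first point of the segment from $a$ to $x$ with $d_y(w)=\gamma$, and put $s=\langle\nabla d_y(w),e\rangle$. Part (a) gives $t_0s\ge\gamma+s^2/(4L)$, so $s>0$. By weak convexity and the inequality of arithmetic and geometric means,

$$\frac{\langle\nabla d_y(x),e\rangle}{2\beta}+t\ \ge\ \frac{s}{2\beta}+t_0\ \ge\ \frac{s\varrho^2}{4\gamma}+\frac\gamma s\ \ge\ \varrho .$$

(c) The map $T$ is the gradient of $\frac12\|\cdot\|^2-d_y/(4L)$. The first-order Taylor remainder of this function lies between $\frac14\|h\|^2$ and $\frac q2\|h\|^2$. Thus $T$ is a homeomorphism of $X$, and by [13, Theorem 2.1.5],

$$\langle T(x)-T(w),x-w\rangle\ge q^{-1}\|T(x)-T(w)\|^2\qquad\text{for all }w\in X. \tag{3}$$

Since $T(a)=a$ and $x\ne a$, we can write $T(x)=a+t'e$ with $t'>0$ and $\|e\|=1$. The path $\tau\mapsto T^{-1}(a+\tau e)$, $0\le\tau\le t'$, joins $a$ to $x$. Let $w$ be its first point with $d_y(w)=\gamma$, reached at $\tau=t_0>0$, and put $p=\nabla d_y(w)$.

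Part (a) says that $\langle p,T(w)-a\rangle\ge\gamma$, that is, $\langle p,e\rangle\ge\gamma/t_0$. Inequality (3) gives $\langle x-w,e\rangle\ge(t'-t_0)/q$. This also holds if $t_0=t'$, because then $x=w$. From $x-a=(x-w)+t_0e+p/(4L)$ we obtain

$$t\ge\langle x-a,e\rangle\ge\frac{t'-t_0}{q}+t_0+\frac{\gamma}{4Lt_0}.$$

Multiplying by $q$ and using $q\gamma/L=(q-1)\varrho^2$, we conclude that

$$qt-t'\ge(q-1)\Big(t_0+\frac{\varrho^2}{4t_0}\Big)\ge(q-1)\varrho .\qquad\square$$

**Corollary 2.4** (Entering the convex region)**.** *Let Assumption 2.1 hold with $L<\infty$, and let $\operatorname{dist}(z,S)\le(1-\epsilon)\varrho$ with $0<\epsilon\le1$. Then $T^i(z)\in\mathcal V$ for some*
$$0\le i\le K:=\lceil\log(1/\epsilon)/\log q\rceil .$$
*For $\kappa<\kappa^*$ this applies to $z=\bar x$ with $\epsilon=1-\sqrt{\kappa/\kappa^*}$.*

*Proof.* Suppose not, and let $a\in S$ be nearest to $z$. Lemma 2.3(c) gives $\varrho-\|T^K(z)-a\|\ge q^K\epsilon\varrho\ge\varrho$. Hence $T^K(z)=a\in\mathcal V$, a contradiction. $\square$

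We now turn to the penalty method itself, for which $L=\infty$ is allowed. Algorithm 1 is the scheme of [7] with a particular inner solver.

---

**Algorithm 1** Penalty method with short gradient steps

**Input:** $x_0\in X$, $\sigma>0$, positive sequences $(v_n)$ and $(\varepsilon_n)$.

For $n=1,2,\dots$:

1. Set $z:=x_{n-1}$ and $\bar h:=\sigma^2/(1+2f_n(z))$.
2. While $\|\nabla f_n(z)\|>\varepsilon_n$, replace $z$ by $z-h\nabla f_n(z)$. Here $h$ is the largest of $\bar h,\bar h/2,\bar h/4,\dots$ that decreases $f_n$ by at least $\frac h2\|\nabla f_n(z)\|^2$.
3. Set $x_n:=z$.

---

**Theorem 2.5** (Global convergence)**.** *Let Assumption 2.1 hold with $\kappa<\kappa^*$. Choose*

$$0<\sigma\le\frac{\varrho-r}{2},\qquad v_1<\frac\mu\beta,\qquad v_n\to\infty,\qquad \varepsilon_n\le\sigma(\mu-v_1\beta),\qquad\varepsilon_n\to0 .$$

*Then, for every $x_0\in X$, each inner loop of Algorithm 1 is finite and $x_n\to x^+$. For large $n$, the level set $\mathcal L_{n+1}(x_n):=\{f_{n+1}\le f_{n+1}(x_n)\}$ is contained in $\mathcal U$.*

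*Proof.* Each $f_n$ is coercive and continuously differentiable, and accumulation points of gradient descent with Armijo's rule are stationary [2, Proposition 1.2.1]. Hence the inner loops are finite.

Put $\Gamma(x)=\langle\nabla d_y(x),x-x^+\rangle$. For $t=\|x-x^+\|\le\varrho$, Lemma 2.3 gives $\Gamma(x)\ge0$. With (A1) this implies

$$\langle\nabla f_n(x),x-x^+\rangle\ \ge\ R(x)-R(x^+)+\mu t^2+v_n\Gamma(x)\ \ge\ \mu(t^2-r^2). \tag{4}$$

We show by induction that

$$\|x_n-x^+\|\le r+\sigma\qquad\text{for all }n\ge1. \tag{5}$$

Let $x^*$ minimize $f_1$ over the closed ball of radius $\varrho$ about $x^+$. Then $\langle\nabla f_1(x^*),x^*-x^+\rangle\le0$, so $\|x^*-x^+\|\le r<\varrho$ by (4). Consequently $\nabla f_1(x^*)=0$. As $f_1$ is $(\mu-v_1\beta)$-strongly convex on $X$, we get $\|x_1-x^*\|\le\varepsilon_1/(2(\mu-v_1\beta))\le\sigma$. This proves (5) for $n=1$.

Now let $n\ge2$. Denote the inner iterates by $z_0=x_{n-1},z_1,\dots$, and put $t_i=\|z_i-x^+\|$ and $\Delta_i=\|z_{i+1}-z_i\|$. The step size rule gives

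$$\sum_i\Delta_i^2\le2\bar h\sum_i\big(f_n(z_i)-f_n(z_{i+1})\big)\le2\bar hf_n(z_0)\le\sigma^2 .$$

We claim that $t_i^2\le(r+\sigma)^2+\sum_{l<i}\Delta_l^2$. This is true for $i=0$. If it is true for $i$, then $t_i\le r+2\sigma\le\varrho$, and there are two cases.

- If $t_i\le r$, then $t_{i+1}\le r+\sigma$.
- If $t_i>r$, then (4) gives $t_{i+1}^2\le t_i^2+\Delta_i^2$.

This proves the claim. In particular, (4) applies at $x_n$. With $t=\|x_n-x^+\|$ it gives $\mu(t^2-r^2)\le\varepsilon_nt\le\mu\sigma t$, and (5) follows.

By (4) and (5), $0\le v_n\Gamma(x_n)\le R(x^+)+\varepsilon_n\varrho$. Every accumulation point $\tilde x$ of $(x_n)$ therefore satisfies $\Gamma(\tilde x)=0$ and $\|\tilde x-x^+\|<\varrho$. Lemma 2.3(b) forces $\tilde x\in\mathcal V$, and then Lemma 2.3(a) forces $\tilde x\in S$. Passing to the limit in (4) gives

$$R(\tilde x)-R(x^+)+\mu\|\tilde x-x^+\|^2\le0,$$

so $\tilde x=x^+$. Hence $x_n\to x^+$.

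Finally, on $\mathcal L_{n+1}(x_n)$ we have $d_y\le d_y(x_n)+R(x_n)/v_{n+1}$, and the right-hand side tends to zero. $\square$

**Remark 2.6.** For $R(x)=\mu\|x-\bar x\|^2$ and $\kappa<\kappa^*$, one penalty stage already reaches $\mathcal U$, as in [7, Lemma 3.1]. Choose $\vartheta:=v_1\beta/\mu\in(r/\varrho,1)$, and let $t=\|x^*-x^+\|$ with $x^*$ as above. If $x^*\notin\mathcal V$, then $t>0$ and

$$2\mu\vartheta t(\varrho-t)\le v_1\Gamma(x^*)=2\mu\langle\bar x-x^*,x^*-x^+\rangle\le2\mu t(r-t),$$

which contradicts $\vartheta\varrho>r$. So $x^*\in\mathcal V$. For $v_2>v_1$ we have

$$d_y\le d_y(x_1)+\frac{f_1(x_1)-\min f_1}{v_2-v_1}\qquad\text{on }\mathcal L_2(x_1).$$

Thus $\mathcal L_2(x_1)\subset\mathcal U$ for small $\varepsilon_1$, whichever inner solver is used. For general $R$, this one-stage conclusion can fail at values of $\kappa$ arbitrarily close to $1$; see Appendix A.

For $L<\infty$, Theorem 2.5 fails at $\kappa=\kappa^*$. Define

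$$\psi_*(t):=\int_0^t\min\Big\{2L\tau,\ \frac{2\gamma}{\varrho},\ 2\beta(\varrho-\tau)_+\Big\}\,d\tau. \tag{6}$$

The integrand has its first two corners at $\gamma/(L\varrho)$ and at $t_*:=\varrho-\gamma/(\beta\varrho)$. So $\psi_*$ is convex on $[0,t_*]$, and

$$\psi_*(t_*)=\frac{2\gamma t_*}{\varrho}-\frac{\gamma^2}{L\varrho^2}=\gamma .$$

On $X=\mathbb R$, the pair $d_y(x)=\psi_*(|x-\varrho|)$ and $R(x)=\mu x^2$ has $\kappa=\kappa^*$. The point $0\ne x^+$ is stationary for every $f_n$.

## 3. The cost above the threshold

We now fix $\beta,\gamma,L$ and a number $\kappa>\kappa^*$. From here on, $\kappa$ and $r:=\sqrt{\kappa\gamma/\beta}>\varrho$ are prescribed upper bounds, so we consider problems with $R(x^+)\le\mu r^2$. Put

$$\Lambda_m:=\sqrt m\,\Big(\frac{\kappa}{\kappa^*}\Big)^{m/2}=\sqrt m\,\Big(\frac r\varrho\Big)^m .$$

The task is to find a point of $\mathcal V$. This is the whole non-convex part of the problem. Indeed, given $x_0\in\mathcal V$, choose $v_1$ with $d_y(x_0)+R(x_0)/v_1<\gamma$. The quantity $d_y+R/v_n$ grows neither under descent steps nor when $v_n$ is increased. All subsequent level sets therefore lie in $\mathcal U$, which is the situation analyzed in [7, Section 2].

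We will use the measure $\omega_k(s)$ of the cap $\{u_1\ge s\}$ under the uniform distribution on the unit sphere of $\mathbb R^k$, $k\ge2$. It equals $C_k\int_s^1(1-\tau^2)^{(k-3)/2}d\tau$, where $C_k/\sqrt k$ lies between two positive absolute constants. Inserting $\tau\le1\le\tau/s$ into the integral gives absolute constants $c_1,c_2>0$ with

$$\frac{c_1}{\sqrt k}(1-s^2)^{(k-1)/2}\le\omega_k(s)\le\frac{c_2}{s\sqrt k}(1-s^2)^{(k-1)/2},\qquad0<s<1. \tag{7}$$

### 3.1. A lower bound for solving and for training

Our hard problems satisfy the hypotheses of [7] for noisy data as well.

**Definition 3.1** (Admissibility)**.** *A $C^2$ operator $F\colon\mathbb R^N\to\mathbb R^m$ is admissible if the following hold for $y=0$, $R=\|\cdot\|^2$ and $d_y=J_y$.*

(i) *Assumption 2.1 is satisfied with $\mu=1$ and the given $\beta,\gamma,L$, and $\|x^+\|\le r$.*

(ii) *For all $y'$ near $0$, the functional $J_{y'}$ is convex on the same set $\mathcal U$, and its global minimizers form a non-empty subset of $\operatorname{int}\mathcal U$.*

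For such an operator, Assumption 2.1 of [7] holds for all data near $0$, with a common U-compatible sequence $\mathcal U_n=\mathcal U$.

We begin by smoothing the extremal profile (6).

**Lemma 3.2.** *For every $\varrho_+>\varrho$ there are $t_1\in(0,\varrho_+)$ and a nondecreasing $\psi\in C^\infty([0,\infty))$ such that:*

(P1) *$\psi$ is a positive multiple of $t^2$ near $0$ and is constant on $[\varrho_+,\infty)$.*

(P2) *$\psi''>0$ on $[0,t_1]$, and $\psi>\gamma$ on $[t_1,\infty)$.*

(P3) *$-2\beta<\psi''<2L$.*

*Proof.* If $L=\infty$, replace it by a finite number so large that still $\varrho<\varrho_+$. Take $1<\lambda<\varrho_+/\varrho$, and let $g$ be the odd extension of $t\mapsto\psi_*'(t/\lambda)$. Then $-2\beta/\lambda\le g'\le2L/\lambda$ almost everywhere. Moreover, $g$ is linear near $0$, nondecreasing on $[-\lambda t_*,\lambda t_*]$, and zero on $[\lambda\varrho,\infty)$.

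Since $\int_0^{\lambda t_*}g=\lambda\gamma$, there is $t_1<\lambda t_*$ with $\int_0^{t_1}g>\gamma$. Let $\chi\ge0$ be smooth, with $\chi(t)=t$ on $[0,t_1]$ and $\chi=0$ on $[\varrho_+,\infty)$. Set $\psi(0)=0$ and $\psi'=g*\varphi+\eta\chi$, where $\varphi$ is an even nonnegative mollifier. All assertions hold once the support of $\varphi$ and the number $\eta>0$ are small enough. $\square$

Fix $\varrho_+\in(\varrho,r)$. Choose a smooth function $\theta$ that equals $0$ on $[0,t_1]$, has positive derivative on $(t_1,\varrho_+)$, and equals $\pi/2$ on $[\varrho_+,\infty)$. Let $N\ge m\ge3$ and $k=m-1$, and let $P\colon\mathbb R^N\to\mathbb R^k$ select the first $k$ coordinates. For $a,z\in\mathbb R^k$ with $\|a\|\le r$, write $t=\|z-a\|$ and define

$$G_a(z):=\Big(\sqrt{2\psi(t)}\,\cos\theta(t)\,\frac{z-a}{t}+\epsilon\sin\theta(t)\,z,\ \ \sqrt{2\psi(t)}\,\sin\theta(t)\Big),\qquad F_a:=G_a\circ P. \tag{8}$$

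By (P1), $G_a$ is affine near $a$, so it is smooth everywhere. Away from $a$ it does not depend on $a$:

$$G_a(z)=G_\infty(z):=\big(\epsilon z,\sqrt{2\psi(\varrho_+)}\big)\qquad\text{for }\|z-a\|\ge\varrho_+. \tag{9}$$

**Proposition 3.3** (Hard operators)**.** *For sufficiently small $\epsilon>0$ and all $\|a\|\le r$, the following hold.*

(a) *$F_a$ is admissible, with $\mathcal U=\{x:\|Px-a\|\le t_1\}$, $S=P^{-1}(a)$ and $x^+=P^*a$.*

(b) *There is a smooth $\Phi_a\colon Y\to Y$ such that, for every $y'\in Y$, the distance $\frac12\|\Phi_a(F_a(x))-\Phi_a(y')\|^2$ is a convex quadratic function of $x$ with zero set $F_a^{-1}(y')$.*

*Proof.* (a) The Hessian of $z\mapsto\psi(\|z-a\|)$ has the eigenvalues $\psi''(t)$ and $\psi'(t)/t$. The latter is the mean of $\psi''$ over $[0,t]$. So all eigenvalues lie in a compact subset of $(-2\beta,2L)$, and they are positive for $t\le t_1$.

Write $\frac12\|G_a(z)\|^2=\psi(t)+E(z)$. Then $E=0$ for $t\le t_1$, and $E=\frac12\epsilon^2\|z\|^2$ for $t\ge\varrho_+$. On the shell in between, $E$ and its Hessian are $O(\epsilon)$, uniformly in $a$. For small $\epsilon$ we therefore obtain (A3), together with $\frac12\|G_a\|^2>\gamma$ for $t\ge t_1$. This proves (i) of Definition 3.1.

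For small $y'$, the Hessian of $\frac12\|G_a-y'\|^2$ remains positive definite on the compact ball $t\le t_1$. For $t\ge t_1$,

$$\|G_a(z)-y'\|>\sqrt{2\gamma}-\|y'\|>\|y'\|=\|G_a(a)-y'\| .$$

This proves (ii).

(b) We show that $G_a$ is an injective immersion. Its last component vanishes for $t\le t_1$, has positive $t$-derivative on $(t_1,\varrho_+)$, and is constant afterwards. It therefore separates these three regions. With $z=a+te$, the first component is

$$u(t)e+\epsilon\sin\theta(t)\,a,\qquad u(t)=\sqrt{2\psi(t)}\cos\theta(t)+\epsilon t\sin\theta(t),$$

and $u(t)>0$ for $t>0$. In the inner and outer regions this equals $\sqrt{2\psi(t)}\,e$ and $\epsilon z$, respectively. Both maps are injective with invertible derivative.

In the middle region the last component determines $t$, and then the first determines $e$. If $G_a'(z)h=0$ there, the last component gives $\langle e,h\rangle=0$, and then the first gives $u(t)h/t=0$.

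By (9), $G_a$ is also proper. Its range $M$ is thus a closed embedded submanifold. Hence $G_a^{-1}\colon M\to\mathbb R^k$ has a smooth extension $\Psi$ to $Y$, and there is a smooth $\zeta\colon Y\to\mathbb R$ with zero set $M$ [10, Lemma 5.34 and Theorem 2.29]. For $\Phi_a=(\Psi,\zeta)$ the distance equals

$$\tfrac12\|Px-\Psi(y')\|^2+\tfrac12\zeta(y')^2 .\qquad\square$$

A *query* at $x\in X$ returns $F(x)$ and all existing derivatives of $F$ at $x$. An algorithm knows $y$, $R$ and all constants. It may choose its queries adaptively and at random, and all other computation is free. In particular, it may build and minimize any distances it likes.

A *training procedure* is such an algorithm whose output is a $C^1$ function $D\colon Y\to[0,\infty)$, for example $D=\frac12\|\Phi(\cdot)-\Phi(y)\|^2$. We call $D$ *useful* if $D\circ F$ has zero set $S$ and at least one of the following holds:

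- $D\circ F$ is convex on the segment from $\bar x=0$ to $x^+$;
- $D\circ F$ satisfies the hypothesis of Theorem 2.5, with constants $\beta,\gamma,L$ of its own.

By Proposition 3.3(b), every $F_a$ has a useful $D$.

**Theorem 3.4** (Lower bound)**.** *Let $L\in(0,\infty]$, $\kappa>\kappa^*$ and $N\ge m\ge3$. There is $c>0$, depending only on $\kappa/\kappa^*$, such that the following holds for suitable $\varrho_+$ and $\epsilon$. Consider a randomized algorithm that makes at most $Q$ queries.*

(a) *Suppose that, for every $F_a$ with $\|a\|=r$, it returns with probability at least $1/2$ a point $x$ with $J_y(x)<\gamma$ or $\operatorname{dist}(x,S)\le\varrho$. Then $Q+1\ge c\Lambda_m$.*

(b) *Suppose that, for every $F_a$ with $\|a\|=r$, it returns a useful $D$ with probability at least $3/4$. Then $Q\ge c\Lambda_m$.*

*Proof.* If $\|a\|>\varrho_+$ and $\|z-a\|\le\varrho_+$, then $z\ne0$ and

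$$\langle z,a\rangle\ge\tfrac12\big(\|z\|^2+\|a\|^2-\varrho_+^2\big)\ge\|z\|\sqrt{\|a\|^2-\varrho_+^2}. \tag{10}$$

Draw $a$ uniformly from the sphere of radius $r$ in $\mathbb R^{m-1}$. Call $x$ a *hit* if $\|Px-a\|\le\varrho_+$. By (10), a fixed $x$ is a hit with probability at most

$$p:=\omega_{m-1}\Big(\sqrt{1-\varrho_+^2/r^2}\Big).$$

Choose $\varrho_+$ so close to $\varrho$ that $p\le2\omega_{m-1}(\sqrt{1-\varrho^2/r^2})$. Then (7) gives $p\le C/\Lambda_m$, with $C$ depending only on $\kappa/\kappa^*$.

Fix the random seed of the algorithm and answer its queries with $G_\infty\circ P$. The queries and the output of this reference run are independent of $a$. If none of its queries is a hit, then by (9) the run on $F_a$ is identical to it.

(a) A successful output is a hit. Success therefore requires a hit among the at most $Q+1$ points of the reference run. Averaging over $a$ and the seed gives $1/2\le(Q+1)p$.

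(b) A useful $D$ satisfies

$$\langle\nabla(D\circ F_a)(0),x^+\rangle<0. \tag{11}$$

In the first case of the definition this follows from convexity and $D(F_a(0))>0$. In the second it follows from Lemma 2.3(a) and (b).

Since $\varrho_+<r$, we have $F_a=G_\infty\circ P$ near $0$. For the output $D$ of the reference run, the gradient in (11) is thus independent of $a$. By the symmetry $a\mapsto-a$, this $D$ satisfies (11) with probability at most $1/2$. Hence $3/4\le1/2+Qp$. $\square$

### 3.2. An almost matching upper bound

Covering the ball of radius $r$ by basins of attraction would cost exponentially much in $N$. This can be avoided when nearby data have convex solution sets. That property follows from conditions (D2) and (D3) of [7] whenever they hold for all sufficiently small perturbations of $y$. In particular, every admissible operator has it.

**Lemma 3.5** (Flat directions)**.** *Let $F\colon\mathbb R^N\to\mathbb R^m$ be continuous and $S=F^{-1}(y)\ne\emptyset$. Suppose that $F^{-1}(y')$ is convex, possibly empty, for all $y'$ near $y$. Then $S+W=S$ for a linear subspace $W$ of codimension at most $m$.*

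*Proof.* Let $W$ be the lineality space of the closed convex set $S$. Then $S\cap W^\perp$ is non-empty and contains no line, so it has an extreme point $a$ [15, Corollary 18.5.3].

Suppose that $\dim W^\perp>m$. The Borsuk–Ulam theorem gives, on every sphere about $0$ in $W^\perp$, a vector $h$ with $F(a+h)=F(a-h)=:y'$. If the sphere is small, then $F^{-1}(y')$ is convex and therefore contains $a$. So $y'=y$ and $a\pm h\in S\cap W^\perp$, which contradicts extremality. $\square$

The subspace $W$ is unknown. However, the projection of a Gaussian vector has the same distribution for every subspace of a given dimension, and this suggests the following method.

---

**Algorithm 2** Gaussian restarts

Set $\varrho_-:=(1-\frac1{2m})\varrho$, $s:=\sqrt{r^2-\varrho_-^2}$ and $K:=\lceil\log(2m)/\log q\rceil$.

1. Draw a standard Gaussian vector $\xi\in\mathbb R^N$ and set $z:=\bar x+s\xi/\sqrt m$.
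2. If one of $z,T(z),\dots,T^K(z)$ lies in $\mathcal V$, return it. Otherwise go to step 1.

---

**Theorem 3.6** (Upper bound)**.** *Let Assumption 2.1 hold with $L<\infty$ and $R(x^+)\le\mu r^2$. Let $F$ satisfy the hypotheses of Lemma 3.5, and let $N\ge m\ge3$. Then Algorithm 2 finds a point of $\mathcal V$ after an expected number of at most*

$$C\,\Lambda_m\log m$$

*evaluations of $d_y$ and $\nabla d_y$. The constant $C$ depends only on $\kappa/\kappa^*$ and $L/\beta$.*

*Proof.* By Corollary 2.4, a trial succeeds if $\operatorname{dist}(z,S)\le\varrho_-$. Each trial takes $K+1$ evaluations. It therefore suffices to bound the probability of this event from below by a constant multiple of $1/\Lambda_m$.

Shrink the subspace $W$ of Lemma 3.5 so that its codimension is exactly $m$. Let $b$ and $Z$ be the orthogonal projections of $x^+-\bar x$ and $z-\bar x$ onto $W^\perp\cong\mathbb R^m$. Then

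$$\|b\|\le r,\qquad Z\sim\mathcal N(0,s^2I_m/m),\qquad\operatorname{dist}(z,S)\le\|Z-b\| .$$

The probability $\mathbb P(\|Z-b\|\le\varrho_-)$ is nonincreasing in $\|b\|$, as one sees by conditioning on the components of $Z$ orthogonal to $b$. So we may assume $\|b\|=r$.

The variable $\|Z\|^2/s^2$ has mean $1$ and variance $2/m$. By Chebyshev's inequality, $\tau:=\|Z\|$ satisfies $|\tau-s|\le2s/\sqrt m$ with probability at least $1/2$. For $m\ge16$ this also gives $\tau\ge s/2$.

Given $\tau$, the direction $Z/\tau$ is uniformly distributed, and $\|Z-b\|\le\varrho_-$ is equivalent to

$$\Big\langle\frac Z\tau,\frac br\Big\rangle\ge\frac{\tau^2+s^2}{2r\tau}=\frac sr+\frac{(\tau-s)^2}{2r\tau}.$$

On the event above, the right-hand side is at most $s/r+4/m\le s_0+C'/m$. Here $s_0=\sqrt{1-\varrho^2/r^2}\in(0,1)$, and $C'$ depends only on $\varrho/r$. For large $m$, (7) now yields

$$\mathbb P(\|Z-b\|\le\varrho_-)\ge\tfrac12\,\omega_m\Big(s_0+\frac{C'}m\Big)\ge\frac{c'}{\sqrt m}\Big(\frac\varrho r\Big)^m=\frac{c'}{\Lambda_m}.$$

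For the finitely many remaining $m$, the probability is positive and depends only on $m$ and $\varrho/r$. So $c'$ can be decreased to cover them. $\square$

By Markov's inequality, stopping after twice the bound of Theorem 3.6 gives success probability at least $1/2$. For $L<\infty$, the least number $Q^*$ of queries that finds a point of $\mathcal V$ with this probability for all admissible operators therefore satisfies

$$c\,\sqrt m\,\Big(\frac{\kappa}{\kappa^*}\Big)^{m/2}\ \le\ Q^*+1\ \le\ C\,\sqrt m\,\log m\,\Big(\frac{\kappa}{\kappa^*}\Big)^{m/2}\qquad\text{for all }N\ge m\ge3 .$$

Algorithm 2 is randomized, and it starts at a distance of order $\sqrt{N/m}$ from $\bar x$. Without randomness, or without distant queries, the cost depends on $N$ even for a single measurement.

**Proposition 3.7.** *Let $m=1$, $N\ge2$ and $\varrho<\varrho_+<r$. Suppose that an algorithm with at most $Q$ queries finds a point of $\mathcal V$ with probability at least $1/2$ for every admissible operator.*

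(a) *If it is deterministic, then $Q\ge N-1$.*

(b) *If its queries and its output have norm at most $B$, then*
$$Q+1\ge\tfrac12\exp\Big(\frac{N(r-\varrho_+)^2}{2B^2}\Big).$$

*Proof.* The function $g(t)=\operatorname{sign}(t)\sqrt{2\psi(|t|)}$ is smooth. For a unit vector $u$, the operator $x\mapsto g(\langle u,x\rangle-r)$ has $J_0(x)=\psi(|\langle u,x\rangle-r|)$ and $x^+=ru$. It is admissible by the argument for Proposition 3.3(a). On the half-space $\langle u,x\rangle<r-\varrho_+$, which is disjoint from $\mathcal V$, it equals a constant independent of $u$. Use this constant for the reference run.

In (a), if $Q+1<N$, choose $u$ orthogonal to all queries and to the output of that run. The algorithm then fails. In (b), draw $u$ uniformly and argue as for Theorem 3.4(a), using $\omega_N(s)\le e^{-Ns^2/2}$ [1, Lemma 2.2]. $\square$

## 4. Explicitly given forward operators

In applications the code for the forward operator is available, whereas Theorem 3.4 treats $F$ as a black box. We show that access to the code does not move the threshold.

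Let $\pi$ be a polynomial. An *explicit operator of size $\lambda\ge N+m$* is a program of length $\lambda$ that evaluates $F$ and $F'$ exactly at every rational point of bit length $b$, in time $\pi(\lambda+b)$. The randomized exponential time hypothesis (see [8]) states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT with $\ell$ variables in time $O(2^{c_0\ell})$.

**Theorem 4.1** (Computational hardness)**.** *Fix $\beta,\gamma$, $L\in(0,\infty]$ and $\kappa>\kappa^*$. There is a polynomial $\pi$ for which the following task is hard: given an explicit admissible operator with $N=2m$, find with probability at least $1/2$ a rational point with $J_0(x)<\gamma$. More precisely:*

(a) *The task has no randomized polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$.*

(b) *Under the randomized exponential time hypothesis, there is $c>0$ such that it has no randomized algorithm with running time $2^{cm}\lambda^{O(1)}$.*

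The proof follows the strategy of [4] and uses two published results.

- *List decoding* [5]. For every fixed $\eta\in(0,1/2)$ there are injective maps $\operatorname{enc}\colon\{0,1\}^\ell\to\{\pm1\}^k$ with $k=O(\ell)$ that can be constructed and evaluated in polynomial time, with the following property. Given any sign vector, one can list in polynomial time all $w$ for which $\operatorname{enc}(w)$ differs from it in at most $(\frac12-\eta)k$ places.
- *Isolation* [19]. One can sample in polynomial time a system of linear equations over $\mathbb F_2$ with the following property. For every non-empty subset of $\{0,1\}^\ell$, with probability $\Omega(1/\ell)$ exactly one of its elements satisfies the system.

*Proof.* **Step 1: A well with rational values.** Fix rational numbers $\varrho<\varrho_+<r_0<r_1<r$, and set $\epsilon=0$ in (8). Then

$$G_a(z)=\big(A(\|z-a\|^2)(z-a),\ B(\|z-a\|^2)\big)$$

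with smooth functions $A$ and $B$. Here $B(0)=0$, and on $[\varrho_+^2,\infty)$ the function $A$ vanishes and $B$ is constant.

On $[0,\varrho_+^2]$, replace $A$ and $B$ by $C^2$-close polynomials with rational coefficients that satisfy

$$B(0)=0,\qquad A=A'=A''=B'=B''=0\quad\text{at }\varrho_+^2 .$$

Such polynomials are obtained by approximating $A'''$ and $B'''$ uniformly and integrating. Extend them as constants beyond $\varrho_+^2$.

The new $G_a$ is $C^2$. Its profile $\frac12(t^2A(t^2)^2+B(t^2)^2)$ is $C^2$-close to $\psi$, vanishes with its derivative at $0$, and is constant beyond $\varrho_+$. It therefore still satisfies (P2) and (P3). The proof of Proposition 3.3(a) shows that $G_a\circ P$ is admissible for all $\|a\|\le r$, in every dimension. The polynomials do not depend on the dimension. Outside the ball of radius $\varrho_+$ about $a$, the map $G_a$ equals the constant $G_\infty=(0,B(\varrho_+^2))$.

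**Step 2: Listing nearby centres.** Put $\alpha=\sqrt{1-\varrho_+^2/r_0^2}$ and take the code above with a rational $\eta\le\alpha^2/8$. Choose a rational $\nu$ of bit length $O(\log k)$ with $r_0\le\nu\sqrt k\le r_1$, and let $a_w=\nu\operatorname{enc}(w)$. We claim that, for rational $z$, all $w$ with $\|z-a_w\|\le\varrho_+$ can be listed in polynomial time.

For such a $w$, (10) gives $z\ne0$ and $\langle z,\operatorname{enc}(w)\rangle\ge\alpha\sqrt k\,\|z\|$. Put $\tilde z=\sqrt k\,z/\|z\|$ and $M=2/\alpha$. Let $\hat z$ be obtained by clipping the entries of $\tilde z$ to $[-M,M]$. Since $|\tilde z_i-\hat z_i|\le\tilde z_i^2/M$,

$$\langle\hat z,\operatorname{enc}(w)\rangle\ge\alpha k-k/M=\alpha k/2 .$$

Let $s_\tau$ be the sign vector whose $i$-th entry is $+1$ exactly when $\tilde z_i>\tau$. Then $\hat z=\frac12\int_{-M}^Ms_\tau\,d\tau$. Hence some $\tau$ satisfies $\langle s_\tau,\operatorname{enc}(w)\rangle\ge\alpha^2k/4$, so that $s_\tau$ and $\operatorname{enc}(w)$ differ in at most $(\frac12-\eta)k$ places.

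There are at most $k+1$ distinct vectors $s_\tau$, and they are found by sorting the entries of $z$. We list-decode each of them and keep the candidates with $\|z-a_w\|^2\le\varrho_+^2$. This proves the claim.

**Step 3: The reduction.** Given a 3-CNF formula with $\ell$ variables, sample an isolating system. Call $w$ a *witness* if it satisfies both the formula and the system. Set $m=k+1$ and $N=2m$, and write down the following program.

On input $x$, it lists all $w$ with $\|Px-a_w\|\le\varrho_+$. If the list contains a witness $w$, it returns the value and the derivative of $G_{a_w}\circ P$ at $x$. Otherwise it returns $G_\infty$ and the zero derivative.

The program has length polynomial in $\ell$. Its running time is bounded by a fixed polynomial $\pi$ in its length plus the length of $x$. If there is exactly one witness $w$, it computes the admissible operator $G_{a_w}\circ P$. Any $x$ with $J_0(x)<\gamma$ then satisfies $\|Px-a_w\|<\varrho_+$, and Step 2 recovers $w$ from $x$.

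Now run the supposed algorithm on this program, stopping it at its time bound. Decode its output, and accept only if a satisfying assignment has been found. An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability $\Omega(1/\ell)$, which $O(\ell)$ repetitions raise to $2/3$.

A polynomial-time algorithm thus gives $\mathrm{NP}=\mathrm{RP}$. Since $m=O(\ell)$, running time $2^{cm}\lambda^{O(1)}$ gives a 3-SAT algorithm with running time $2^{O(c\ell)}\ell^{O(1)}$. For small $c$ this contradicts the hypothesis in (b). $\square$

## 5. Conclusion and Outlook

With a suitable inner solver, the constant in the global convergence condition of [7] can be doubled without further hypotheses, and raised to $2+\beta/L$ under an upper curvature bound. Beyond this value, no algorithm avoids exponential worst-case query cost. The existence of a globally convex distance of the learned form does not change this, because finding a useful distance is at least as costly. For $L<\infty$ and convex nearby solution sets, the randomized cost is governed by the number of measurements and not by the number of unknowns.

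We leave three questions open:

- Is the factor $\log m$ between Theorems 3.4 and 3.6 necessary?
- Does the exact base $\sqrt{\kappa/\kappa^*}$ persist for explicit operators? Theorem 4.1 gives the exact threshold, but only some exponential rate.
- How does the threshold change if Assumption 2.1 is required, with uniform constants, for all attainable data?

## Appendix A. One penalty stage is not enough

We show that, for general $R$, the constant $1$ cannot be improved in the one-stage conclusion $\mathcal L_2(x_1)\subset\mathcal U$ of [7, Lemma 3.1]. This is why Theorem 2.5 controls the iterates by a ball rather than by level sets.

Let $X=\mathbb R$, $\mu=\beta=\gamma=1$, $L=\infty$ and $0<\eta<1$. Put $t_0=\eta+\eta^2/2$ and $a=t_0+\eta^2$. Define $H$ and $\phi$ by $H(0)=\phi(0)=0$ and

$$H'(t)=\min\{t/\eta^3,\ 1/\eta\},\qquad\phi'(t)=\big(H'(t)-2(t-t_0)_+\big)_+ .$$

Set $R(x)=x^2+H(|x|)$ and $d_y(x)=\phi(|x-a|)$, with $F$ the identity and $y=a$.

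Since $\phi(t_0)=H(t_0)=1$, Assumption 2.1 holds with $\mathcal U=[\eta^2,a+t_0]$. This is the largest interval containing $a$ on which $d_y$ is convex. For every $v_1<\mu/\beta=1$,

$$f_1'(\eta^2)=2\eta^2+\frac{1-v_1}{\eta}>0 .$$

So the minimizer of the strongly convex function $f_1$ lies outside $\mathcal U$. For small $\varepsilon_1$, the same is true of $x_1\in\mathcal L_2(x_1)$. Yet

$$\kappa=R(a)=1+\eta+a^2\to1\qquad\text{as }\eta\to0 .$$

## References

[1] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, MSRI Publications 31, Cambridge University Press, 1997, pp. 1–58.

[2] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999.

[3] A. Blake and A. Zisserman, *Visual Reconstruction*, MIT Press, 1987.

[4] S. Dobzinski and J. Vondrák, *From query complexity to computational complexity*, in Proceedings of the 44th ACM Symposium on Theory of Computing, 2012.

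[5] V. Guruswami, J. Håstad, M. Sudan, and D. Zuckerman, *Combinatorial bounds for list decoding*, IEEE Transactions on Information Theory, 48 (2002), pp. 1021–1034.

[6] D. Hämmerling, L. Pieronek, and A. Rieder, *Learned distance functionals and the Landweber method for inverse problems with an application to full waveform inversion*, Inverse Problems, 42 (2026), 085007.

[7] D. Hämmerling and A. Rieder, *Solving highly underdetermined inverse problems by an inexact penalty method and learned distances with an application to seismic imaging*, CRC 1173 Preprint 2026/45, Karlsruhe Institute of Technology, 2026.

[8] R. Impagliazzo and R. Paturi, *On the complexity of k-SAT*, Journal of Computer and System Sciences, 62 (2001), pp. 367–375.

[9] R. Kumar and D. Sivakumar, *Proofs, codes, and polynomial-time reducibilities*, in Proceedings of the 14th IEEE Conference on Computational Complexity, 1999.

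[10] J. M. Lee, *Introduction to Smooth Manifolds*, 2nd ed., Springer, 2013.

[11] Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, and M. I. Jordan, *Sampling can be faster than optimization*, Proceedings of the National Academy of Sciences, 116 (2019), pp. 20881–20885; arXiv:1811.08413.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[14] R. Ramlau, *TIGRA—an iterative algorithm for regularizing nonlinear ill-posed problems*, Inverse Problems, 19 (2003), pp. 433–465.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] T. Rotaru, F. Glineur, and P. Patrinos, *Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions*, 2024, arXiv:2406.17506.

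[17] H. Su, L. Zhang, and J. Zhao, *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, 2026, arXiv:2609.06946.

[18] Y. Traonmilin, J.-F. Aujol, and A. Leclaire, *The basins of attraction of the global minimizers of non-convex inverse problems with low-dimensional models in infinite dimension*, 2020, arXiv:2009.08670.

[19] L. G. Valiant and V. V. Vazirani, *NP is as easy as detecting unique solutions*, Theoretical Computer Science, 47 (1986), pp. 85–93.
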